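# Convergence of the Distributed SG Algorithm Under Sparse Communication: The Exact Trade-off With Cooperative Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication a sensor network needs to estimate a parameter by stochastic gradient (SG) steps when the regressors are neither independent nor stationary. The combination weights may be data dependent, arbitrarily small, and absent for arbitrarily long periods. Let $\kappa_l$ bound the condition number of the network information matrix after the regressor energy $r_k$ has doubled $l$ times. Let $\Delta_l$ be the number of doublings that the network needs, around that moment, to become connected. We prove that the diffusion SG algorithm is strongly consistent for all such regressors if and only if $\sum_l 1/(\kappa_l\Delta_l^2)=\infty$, with matching bounds on the rate. For every sequence of directed graphs, we then find the best worst-case rate among linear first-order algorithms with prescribed coefficients. SG with a smaller gain attains it, so momentum and gradient tracking give no acceleration. For a condition number $O((\log r_k)^\alpha)$, $0<\alpha\le1$, a total of $O((\log r_k)^\alpha)$ exchanges suffices, and this exponent is optimal for these algorithms. Finally, an example shows that the standard gain needs the exponent $(1+\alpha)/2$ when the links take turns.

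## I. Introduction

A sensor network can identify a parameter that none of its members can identify alone. This requires two resources: the data of the whole network must be informative, and the sensors must communicate. In feedback systems the information may be weak and may move from one sensor to another. It is then unclear how much communication is needed.

The first resource has been studied extensively. Xie and Guo [3] analyzed diffusion filters of the type in [2] without independence or stationarity, and Xie, Zhang and Guo [4] treated distributed least squares. Gan and Liu [1] proposed a distributed SG algorithm. They proved strong consistency, with rate $O((\log r_k)^{-c})$, when the condition number of the network information matrix is $O((\log r_k)^{1/3})$. Their graph is fixed, and each sample requires at least as many communication rounds as its diameter. For one sensor, the exponent $1/3$ is due to Guo [6]. Chen and Guo [5] showed that exponents above $1$ do not suffice, and Yao and Zhang [7] recently proved sufficiency of all exponents below $1$.

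The second resource has been studied under other hypotheses. Sparse and event-triggered estimators with polynomially decaying communication rates are given in [8], [9]. Growing intercommunication intervals are allowed in [10] for a known time-invariant model. For consensus alone, suitably balanced weights need only connect the network infinitely often [11], [12]. For a fixed objective of condition number $\kappa$ in high dimension, the optimal number of rounds is of order $\sqrt\kappa$ [13], [14]. In centralized optimization, acceleration is known to fail on certain larger function classes [15]. To our knowledge, no necessary and sufficient condition relates communication to cooperative excitation.

The contributions of this paper are as follows.

(*i*) We give one series whose divergence is necessary and sufficient for consistency of the diffusion SG algorithm on all cooperatively exciting data. Its partial sums determine the logarithm of the worst-case error up to constants (Theorems 3.2 and 3.3).

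(*ii*) For every sequence of directed graphs, we determine in the same sense the best worst-case error of all linear first-order algorithms (Theorem 4.1). With nonstationary data they need order $\kappa$ rounds, rather than $\sqrt\kappa$.

(*iii*) We obtain the optimal communication exponent and attain it by a local rule (Theorem 5.1). Under the assumptions of [1], consistency and a rate $O((\log r_k)^{-c})$ require only $O((\log r_k)^{1/3})$ exchanges in the first $k$ steps.

Section II states the algorithm and assumptions. Section III proves the convergence criterion, and Section IV treats general first-order algorithms. Section V counts the exchanges, Section VI gives an example, and Section VII concludes.

## II. Problem Formulation

### A. Some Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$. A stochastic matrix is nonnegative with unit row sums. There are $n\ge2$ sensors, and a *cut* is a nonempty proper subset of them. The letters $c,C$ denote positive constants, independent of time, whose values may change. We put $1/\infty=0$.

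We need the following Hardy inequality. It is a discrete one-dimensional relative of the Fefferman–Phong inequality [16], [17], and is proved in Appendix A.

**Lemma 2.1.** Let $a_q\ge0$ for $q\in\mathbb Z$. For $J\le l\le L$, let $h_l\in\{1,2,\dots,\infty\}$ satisfy $\sum_{|q-l|<h_l}a_q\ge1/h_l$. There is an absolute constant $C$ such that, for all real $z_J,\dots,z_L$,

$$
\sum_{l=J}^L\frac{z_l^2}{h_l^2}\le C\Big(z_J^2+z_L^2+\sum_{l=J}^{L-1}(z_{l+1}-z_l)^2+\sum_{l=J}^L\min(1,a_l)z_l^2\Big).
$$

### B. Distributed SG Algorithm

Sensor $i$ observes

$$
y^i_{k+1}=\theta^T\varphi^i_k+\varepsilon^i_{k+1},\qquad k\ge1,
$$

where $\theta\in\mathbb R^m$ is unknown and $\varphi_k^i,\varepsilon_k^i$ are adapted to a filtration $\{\mathcal F_k\}$. For $k\ge0$ put

$$
r^i_k=1+\sum_{t=1}^k\|\varphi^i_t\|^2,\qquad r_k=\max_i r^i_k,\qquad M_k=I+\sum_{i=1}^n\sum_{t=1}^k\varphi^i_t(\varphi^i_t)^T.
$$

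We use the adapt-then-combine structure of [2]. Unlike the algorithm of [1], it transmits only estimates.

**Algorithm 1.** Start from arbitrary $\hat\theta^i_1$. At time $k$, each sensor performs two steps.

*Step 1.* Compute $\bar\theta^i_k=\hat\theta^i_k+g^i_k\varphi^i_k\big(y^i_{k+1}-(\varphi^i_k)^T\hat\theta^i_k\big)$.

*Step 2.* Set $\hat\theta^i_{k+1}=\sum_jw_{ij}(k)\bar\theta^j_k$, where $W_k=(w_{ij}(k))$ is stochastic.

Nothing is transmitted when $W_k=I$. Fix $\mu\in(0,1]$. We consider two gains, each with deterministic levels satisfying $b_0=1$ and $b_l\ge2b_{l-1}$.

- The *standard gain* is $g^i_k=\mu/r^i_k$. Its levels are $b_l=2^l$.
- For any choice of levels, the *level gain* is $g^i_k=\mu/b_l$ when $b_{l-1}\le r^i_k<b_l$.

In both cases $A^i_k=g^i_k\varphi^i_k(\varphi^i_k)^T$ satisfies $0\le A^i_k\le I$. Let $\widetilde\Theta_k$ stack the errors $\theta-\hat\theta^i_k$, let $\xi_k$ stack the vectors $-g^i_k\varphi^i_k\varepsilon^i_{k+1}$, and put $A_k=\operatorname{diag}(A^1_k,\dots,A^n_k)$. Then

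$$
\widetilde\Theta_{k+1}=(W_k\otimes I)\big[(I-A_k)\widetilde\Theta_k+\xi_k\big].\tag{1}
$$

Write $\Psi(k,t)$ for the transition matrix of the homogeneous part of (1).

The following assumptions hold almost surely. Their constants may depend on the sample path.

**Assumption 2.1.** The matrix $W_k$ is $\mathcal F_{k+1}$-measurable. There are $\delta>0$ and $\mathcal F_k$-measurable probability vectors $\pi_k$ such that $\pi_{k+1}^TW_k=\pi_k^T$, $\pi^i_k\ge\delta$ and $w_{ii}(k)\ge\delta$.

**Assumption 2.2.** We have $r_k\to\infty$, and $r_k\le\gamma r^i_{k-1}$ for all $i$ and $k\ge1$.

**Assumption 2.3 (Cooperative Excitation).** For a deterministic nondecreasing function $\kappa\ge1$,

$$
\lambda_{\max}(M_k)/\lambda_{\min}(M_k)\le N\kappa(r_k),\qquad k\ge0.
$$

**Assumption 2.4.** We have $E[\varepsilon^i_{k+1}\mid\mathcal F_k]=0$ and $E[(\varepsilon^i_{k+1})^2\mid\mathcal F_k]\le c_0r_k^\nu$, where $0\le\nu<1$.

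**Remark 2.1.** With $\kappa(r)=(1+\log r)^{1/3}$, Assumptions 2.2–2.4 are the conditions on the data in [1]. Assumption 2.1 is of the kind introduced by Touri and Nedić [12]. It covers doubly stochastic weights with diagonals bounded below, and imposes no connectivity.

Let $\tau_l=\min\{k\ge1:r_k\ge b_{l-1}\}$. *Stage* $l\ge1$ is the possibly empty interval

$$
T_l=[\tau_l,\tau_{l+1})=\{k\ge1:b_{l-1}\le r_k<b_l\}.
$$

Let $\ell(k)$ be the stage containing $k$. The weight crossing a cut $S$ during stage $l$ is

$$
w_l(S)=\sum_{k\in T_l}\ \sum_{i\in S,\,j\notin S}\big(w_{ij}(k)+w_{ji}(k)\big),
$$

with $w_l(S)=0$ for $l\le0$. Define the *connection radius*

$$
\Delta_l=\min\Big\{h\in\{1,2,\dots\}:\sum_{|q-l|<h}w_q(S)\ge\frac1h\ \text{ for every cut }S\Big\},\tag{2}
$$

where $\min\emptyset=\infty$. Finally, put

$$
\kappa_l=\kappa(b_l),\qquad \Sigma_L=\sum_{l=1}^L\frac1{\kappa_l\Delta_l^2}.\tag{3}
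$$

**Remark 2.2.** By (2), $\Delta_{l\pm1}\le\Delta_l+1$. If the positive weights are bounded below, $\Delta_l$ is comparable to the least $h$ for which the links used in the stages $|q-l|<h$ form a connected graph, ignoring directions. The threshold $1/h$ accommodates small weights. It is analogous to the critical radius of a Schrödinger potential [17].

## III. Convergence of the Distributed SG Algorithm

We first bound $\Psi$ on a fixed sample path, then treat the noise, and finally show that the bound is sharp. Through Theorem 3.1, Assumptions 2.1–2.3 are in force, and constants depend only on $n,m,\mu,\delta,\gamma,N$.

**Lemma 3.1.** Put $H_0=I$ and $H_l=\sum_{k\in T_l}\sum_iA^i_k$. Then

$$
\operatorname{tr}H_l\le C,\qquad \sum_{j=0}^l2^{j-l}H_j\ge\frac c{\kappa_l}I.\tag{4}
$$

**Proof.** During stage $l$ we have $b_{l-1}/\gamma\le r^i_k<b_l$. With the standard gain, each sensor therefore contributes at most $2\gamma$ to the trace. With the level gain, $r^i_k$ visits at most $2+\log_2\gamma$ level intervals, each contributing at most $1$.

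At $k=\tau_{l+1}-1$ we have $b_l/\gamma\le r_k<b_l$ and $\lambda_{\max}(M_k)\ge r_k/m$. Hence $M_k\ge(cb_l/\kappa_l)I$. Every gain in stage $j$ is at least $\mu/b_j$, so $M_k\le\mu^{-1}\sum_{j=0}^lb_jH_j$. Now use $b_j/b_l\le2^{j-l}$. ∎

Consider a solution of the homogeneous equation,

$$
\bar x^i_k=(I-A^i_k)x^i_k,\qquad x^i_{k+1}=\sum_jw_{ij}(k)\bar x^j_k.
$$

As in [12], use $V_k=\sum_i\pi^i_k\|x^i_k\|^2$. Define

$$
D_l=\sum_{k\in T_l}\Big(\sum_i(x^i_k)^TA^i_kx^i_k+\sum_{i,j}w_{ij}(k)\|\bar x^i_k-\bar x^j_k\|^2\Big).
$$

The next lemma bounds displacement by dissipation, in the spirit of Halperin's inequality for projections [18]. Its constant does not depend on the number of exchanges in a stage.

**Lemma 3.2.** The sequence $V_k$ is nonincreasing, and $V_{\tau_l}-V_{\tau_{l+1}}\ge\delta^2D_l$. For $k\in T_l$, the vectors $x^i_k,\bar x^i_k,x^i_{k+1}$ lie within $C\sqrt{D_l}$ of $x^i_{\tau_l}$.

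**Proof.** Suppressing $k$, we have $\|\bar x^i\|^2\le\|x^i\|^2-(x^i)^TA^ix^i$. The variance identity gives

$$
\Big\|\sum_jw_{ij}\bar x^j\Big\|^2\le\sum_jw_{ij}\|\bar x^j\|^2-w_{ii}\sum_jw_{ij}\|\bar x^i-\bar x^j\|^2.
$$

Multiplying by $\pi^i_{k+1}$ and summing proves the first assertion.

If $D_l=0$, nothing moves, so assume $D_l>0$. By Cauchy–Schwarz and (4),

$$
U:=\sum_{k\in T_l}\sum_i\|A^i_kx^i_k\|\le\sqrt{D_l\operatorname{tr}H_l}\le C\sqrt{D_l}.
$$

Put $d=U+\sqrt{D_l}$. Fix one coordinate and order its $n$ values at time $\tau_l$. They have $n-1$ consecutive gaps. For some $s\in\{0,\dots,n-1\}$, no gap lies in $(R,5R]$, where $R=5^sd$. Split the values at the gaps exceeding $5R$. The resulting clusters span intervals of length at most $(n-1)R$, separated by more than $5R$.

Keep these intervals fixed. Let $\chi$ be the largest distance of a current value from the interval of its own cluster. Step 1 increases $\chi$ by at most $\max_i\|A^i_kx^i_k\|$. As long as $\chi\le2R$, values in different clusters differ by more than $R$. In Step 2, the new value of sensor $i$ is then a convex combination of values in its cluster, plus a remainder satisfying

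$$
\Big|\sum_{j\text{ outside the cluster}}w_{ij}(\bar x^j-\bar x^i)\Big|\le\frac1R\sum_jw_{ij}\|\bar x^j-\bar x^i\|^2
$$

in the chosen coordinate. By induction, $\chi\le U+D_l/R\le2R$ throughout the stage. Each value thus moves by at most $(n+1)R\le C\sqrt{D_l}$. ∎

The next proof compares the solution with a frozen vector, as in the single-sensor analyses [6], [7]. Weighting by energy also appears in [7].

**Theorem 3.1.** For all $J\ge1$ and $k\ge\tau_J$,

$$
\|\Psi(k,\tau_J)\|\le C\exp\big(-c(\Sigma_{\ell(k)}-\Sigma_{J-1})\big).
$$

**Proof.** Start a solution at $\tau_J$ with $V_{\tau_J}=1$, and fix $L\ge J$. Lemma 3.2 gives $\|x^i_k\|\le C$ and $\sum_{l\ge J}D_l\le C$.

*Step 1: Disagreement.* For a cut $S$, put

$$
z_l(S)=\min_{i\in S,\,j\notin S}\|x^i_{\tau_l}-x^j_{\tau_l}\|.
$$

Lemma 3.2 gives $|z_{l+1}(S)-z_l(S)|\le C\sqrt{D_l}$. It also shows that either $z_l(S)\le C\sqrt{D_l}$, or all distances across the cut remain at least $z_l(S)/2$ during stage $l$. In both cases,

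$$
\min(1,w_l(S))\,z_l(S)^2\le CD_l.
$$

Lemma 2.1, with $a_q=w_q(S)$ and $h_l=\Delta_l$, yields $\sum_{l=J}^Lz_l(S)^2/\Delta_l^2\le C$.

Let $\Omega_l=\max_{i,j}\|x^i_{\tau_l}-x^j_{\tau_l}\|$. Joining sensors whose vectors are within $\max_Sz_l(S)$ produces a connected graph. Hence $\Omega_l\le(n-1)\max_Sz_l(S)$, and

$$
\sum_{l=J}^L\Omega_l^2/\Delta_l^2\le C.\tag{5}
$$

*Step 2: Excitation.* Fix $l\in[J,L]$ and put $v=x^1_{\tau_l}$. For $J\le j\le l$ and $k\in T_j$, Lemma 3.2 gives

$$
\|v-x^i_k\|\le\Omega_l+C\sum_{q=j}^l\sqrt{D_q}.
$$

Using $\operatorname{tr}H_j\le C$, we obtain

$$
v^TH_jv\le C\Omega_l^2+C(l-j+1)\sum_{q=j}^lD_q.
$$

For $j<J$, use $v^TH_jv\le C$. Since $V_{\tau_l}\le2\|v\|^2+2\Omega_l^2$, inequality (4) gives

$$
\frac{V_{\tau_l}}{\kappa_l}\le C(\Omega_l^2+R_l),\qquad R_l=2^{J-l}+\sum_{j=J}^l2^{j-l}(l-j+1)\sum_{q=j}^lD_q.\tag{6}
$$

Moreover,

$$
\sum_{l\ge J}R_l\le2+\sum_{t\ge0}2^{-t}(t+1)^2\sum_{q\ge J}D_q\le C.
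$$

*Step 3: Contraction.* Divide (6) by $\Delta_l^2\ge1$ and sum. By (5), monotonicity and homogeneity, every solution satisfies

$$
(\Sigma_L-\Sigma_{J-1})V_{\tau_{L+1}}\le C_1V_{\tau_J},
$$

where $C_1$ is independent of $J,L$. Each term of (3) is at most $1$. We can therefore divide consecutive stages into groups with sums in $[2C_1,2C_1+1]$, followed by a remainder with sum below $2C_1$. Each complete group halves $V$. Since $\delta\|x_k\|^2\le V_k\le\|x_k\|^2$, the result follows. ∎

For the noise, let $\zeta^{(l)}_k$ solve (1) from zero with $\xi_k$ replaced by $\xi_k\mathbf 1_{\{k\in T_l\}}$.

**Lemma 3.3.** Under Assumptions 2.1, 2.2 and 2.4, almost surely there is $a>0$ such that $\sup_k\|\zeta^{(l)}_k\|=O(e^{-al})$.

The proof is in Appendix B.

**Theorem 3.2.** Under Assumptions 2.1–2.4, almost surely there is $c>0$ such that

$$
\|\widetilde\Theta_k\|=O\big(\exp(-c\Sigma_{\ell(k)})\big).
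$$

In particular, Algorithm 1 is strongly consistent on the event $\{\Sigma_\infty=\infty\}$.

**Proof.** For $L=\ell(k)$, linearity gives

$$
\widetilde\Theta_k=\Psi(k,1)\widetilde\Theta_1+\sum_{l<L}\Psi(k,\tau_{l+1})\zeta^{(l)}_{\tau_{l+1}}+\zeta^{(L)}_k.
$$

Decrease $c$ in Theorem 3.1 so that $c<a$. Since $\Sigma_l\le l$, the right side has norm at most $Ce^{-c\Sigma_L}\sum_{l\ge0}e^{(c-a)l}$. ∎

For lower bounds, call a deterministic nondecreasing sequence $\rho$ an *energy profile* if $\rho_0=1$, $\rho_k\to\infty$ and $\rho_k/\rho_{k-1}\to1$. Regressors *have profile* $\rho$ if $r^i_k=\rho_k$ for all $i,k$. For example, unit regressors have profile $\rho_k=k+1$. A profile fixes the stages and the lengths of the regressors, leaving their directions free.

Our constructions share two elementary facts. Give each time $k$ one of the colors $1,\dots,m$, assigning its energy $\rho_k-\rho_{k-1}$ to a color with the least energy so far. The accumulated energies then differ by at most the largest increment. Hence:

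**(F1)** In any time interval ending by $k$, each color carries a fraction $1/m$ of the energy, up to an error $o(\rho_k)$.

Call $\operatorname{span}(e_1,e_2)$ *the plane*.

**(F2)** If unit vectors $u,v$ in the plane make an angle $t\le\pi/2$, the least eigenvalue of $uu^T+vv^T$ on the plane is $1-\cos t$.

**Theorem 3.3.** Let $m\ge2$. Fix $\kappa$, an energy profile, either gain, and deterministic weights satisfying Assumption 2.1. There are deterministic regressors with that profile which satisfy Assumption 2.3 and

$$
\|\Psi(k,1)\|\ge c\exp(-C\Sigma_{\ell(k)}),\qquad k\ge1.
$$

The proof is in Appendix C. It uses the familiar fact that slowly rotating projections turn a vector with little loss of length. The errors are turned so that they nearly agree whenever two sensors exchange substantial weight.

**Corollary 3.1.** In the setting of Theorem 3.3, Algorithm 1 is strongly consistent for all initial values and all data of that profile satisfying Assumptions 2.3 and 2.4 if and only if

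$$
\sum_{l=1}^\infty\frac1{\kappa_l\Delta_l^2}=\infty.\tag{7}
$$

**Proof.** Apply Theorem 3.2 for sufficiency, and Theorem 3.3 with zero noise for necessity. ∎

**Remark 3.1.** With the standard gain and fixed weights on a connected graph, $\Delta_l$ is bounded. For $\kappa(r)=(1+\log r)^\alpha$, condition (7) then means $\alpha\le1$. At the exponent $1/3$ of [1], the rate is $O(\exp(-c(\log r_k)^{2/3}))$. One round per doubling of the energy gives a bound of the same form.

**Remark 3.2.** Theorem 3.1 uses the data only through $0\le A^i_k\le I$ and (4). It therefore covers noise-free diffusion LMS with gain $\mu/(1+\|\varphi^i_k\|^2)$, stages of a fixed length at least $m$, and persistent excitation $H_l\ge cI$. Appendix C also applies, with unit regressors and cyclic colors. The exact condition for convergence on all such data is $\sum_l\Delta_l^{-2}=\infty$.

## IV. Optimal Convergence Rate of Linear First-Order Algorithms

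We now fix only the available links and ask what the best algorithm can do. Let $m\ge2$, let $\rho$ be an energy profile, and let $\mathcal G_k$ be any deterministic sequence of directed graphs.

In a *linear first-order algorithm*, each sensor holds a list of vectors, initially containing only $0$. At time $k$ it may perform any finite number of the following operations:

- append a linear combination of vectors in its list;
- append $\varphi^i_k(y^i_{k+1}-(\varphi^i_k)^Tz)$ for a vector $z$ in its list;
- copy vectors from another sensor along a link of $\mathcal G_k$.

Its estimate is a designated vector of the list. The instructions and scalar coefficients are fixed in advance, and may depend on $\rho$, $\kappa$ and the entire graph sequence. This is a streaming version of the oblivious model of [20]. It permits unlimited memory and message length. It includes momentum, iterate averaging and gradient tracking with prescribed coefficients.

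Let $\mathcal D_N$ be the set of deterministic regressors of profile $\rho$ satisfying Assumption 2.3 with constant $N$. For zero noise, define the worst-case error

$$
\mathcal E_k=\sup_{\mathcal D_N,\ \|\theta\|\le1}\ \max_i\|\hat\theta^i_k-\theta\|.
$$

Put $B_0=1$. Let $B_j$ be the least power of two above $B_{j-1}$ for which the union of the graphs $\mathcal G_k$ over $B_{j-1}\le\rho_k<B_j$ is strongly connected. These times form *epoch* $j$. If no such power exists, put $B_j=\infty$ and stop. Define

$$
\Gamma_k=\sum_{j\ge1:\ B_j\le\rho_k}\frac1{\kappa(B_j)}.
$$

**Theorem 4.1.** There is $N_0=N_0(n,m,\rho)$ such that the following hold for $N\ge N_0$.

(*i*) Algorithm 1, with a suitable level gain and weights supported on $\mathcal G_k$, satisfies $\mathcal E_k\le Ce^{-c\Gamma_k}$. The constants depend neither on $\kappa$ nor on the graphs.

(*ii*) Every linear first-order algorithm satisfies $\mathcal E_k\ge e^{-4-4\Gamma_k}$.

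Thus $\mathcal E_k\to0$ is attainable if and only if $\Gamma_k\to\infty$. If $\Gamma_k$ is bounded, every such algorithm either has unbounded $\mathcal E_k$ or is inconsistent on some fixed sequence in $\mathcal D_N$.

**Proof.** (*i*) If there are finitely many epochs, let all but the last keep their graphs, and continue with doubling levels and complete graphs. The argument below then gives the bound up to the start of the last epoch. From that time on, use $W_k=I$, which cannot increase the error, while $\Gamma_k$ stays constant. We may therefore assume that every $B_j$ is finite.

Take $b_j=B_j$, so that stages are epochs. In each epoch, use every available link exactly once with weight $1/(2n)$, and put the remaining weight on the diagonal. Then $w_{ii}(k)\ge1/2$ and $\Delta_j\le2n$.

At most $n^2$ matrices in an epoch differ from $I$. Their product is irreducible and has positive diagonal. The product from time $k$ through the next $n-1$ complete epochs is therefore positive, with entries at least $(2n)^{-n^3}$. Along a diagonal subsequence, define

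$$
\pi_k^T=\lim_{K\to\infty}n^{-1}\mathbf 1^TW_K\cdots W_k.
$$

These vectors satisfy Assumption 2.1 with $\delta=(2n)^{-n^3}$. Since $\Sigma_{\ell(k)}\ge\Gamma_k/(2n)^2$, Theorem 3.1 proves (*i*).

(*ii*) Take $\theta=e_1$.

*Step 1: A family of regressors.* Divide epoch $j$ into three phases, each with a set $S$ of sensors.

- While $\rho_k<B_j/2$, the union of the graphs is not strongly connected. Choose a cut $S$ that no link leaves.
- While $B_j/2\le\rho_k<3B_j/4$, take $S=\emptyset$.
- For the rest of the epoch, let $S$ contain all sensors.

An infinite epoch has only the first phase. In every phase, no link leaves $S$.

Assign a unit vector $u$ in the plane to each first and third phase. At times of color $1$ or $2$, sensors in $S$ use direction $u$, and the others use $e_2$. At times of color $s\ge3$, all use $e_s$. In epoch $j$, put

$$
f=\kappa(B_{j-1})^{-1/2},\qquad u_\pm=\frac{e_2\pm fe_1}{\sqrt{1+f^2}},
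$$

and allow the choices $u\in\{u_+,u_-,e_1\}$.

For large $k$, consider the last complete dyadic interval of energy before $\rho_k$. It lies within a first phase or consists of a second and a third phase. By (F1), it supplies energy at least $c\rho_k$ in each of the directions $u,e_2,\dots,e_m$. By (F2),

$$
\lambda_{\min}(M_k)\ge c\rho_kf^2\ge c\rho_k/\kappa(\rho_k).
$$

Also $I\le M_k\le n\rho_kI$ at all times. Hence every allowed sequence belongs to $\mathcal D_{N_0}$ for a suitable $N_0$.

*Step 2: Dependence on one phase.* All vectors in the lists stay in the plane, so gradients at colors $s\ge3$ vanish. Let $u$ vary over the unit vectors of the plane in one phase, keeping the other phases fixed. Put $\Pi=uu^T$.

During this phase, vectors held outside $S$ do not depend on $u$. Every vector held inside $S$ has the form $a+\Pi b$, with $a,b$ independent of $u$. Indeed, copying and linear combinations preserve this form, and the gradient at such a vector is a fixed multiple of

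$$
\Pi(e_1-a-\Pi b)=\Pi(e_1-a-b).
$$

Later phases act affinely on the lists and do not involve this $u$. Thus every estimate is an affine function of the matrix $\Pi$ of each phase separately.

*Step 3: Extrapolation to data containing no information on $\theta$.* Direct calculation gives

$$
e_2e_2^T=\frac{1+f^2}2u_+u_+^T+\frac{1+f^2}2u_-u_-^T-f^2e_1e_1^T.\tag{8}
$$

The coefficients sum to $1$, and their absolute values sum to $1+2f^2$.

Apply (8) successively to the first and third phases begun by time $k$. We obtain real weights $\lambda_\omega$, indexed by the allowed choices $\omega$, with

$$
\sum_\omega\lambda_\omega=1,\qquad \sum_\omega|\lambda_\omega|\le e^{4+4\Gamma_k}.
$$

By Step 2, $\sum_\omega\lambda_\omega\hat\theta^i_k(\omega)$ is the estimate obtained when $u=e_2$ in every phase. In that case all observations vanish, so this estimate is $0$. Therefore

$$
1=\Big\|\sum_\omega\lambda_\omega\big(e_1-\hat\theta^i_k(\omega)\big)\Big\|\le\sum_\omega|\lambda_\omega|\,\|e_1-\hat\theta^i_k(\omega)\|,\tag{9}
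$$

which proves (*ii*).

For the last assertion, choose the vectors $u$ independently, with probabilities proportional to the absolute coefficients in (8). By (9), the expected error is at least $e^{-4-4\Gamma_k}$. If $\Gamma_k$ and $\mathcal E_k$ are bounded, dominated convergence shows that the error cannot tend to zero for every choice. ∎

**Remark 4.1.** For constant $\kappa$, reducing the worst-case error to a small $\epsilon$ takes $\Theta(\kappa\log(1/\epsilon))$ epochs. The $\sqrt\kappa$ dependence for fixed objectives [13], [14] is lost, already with two sensors and two parameters.

## V. Communication Cost

In this section and the next, $\kappa(r)=(1+\log r)^\alpha$.

For $0<\alpha\le1$, consider the following rule on a connected undirected graph. Sensor $i$ *calls* at time $k$ if

$$
r^i_{k-1}<\exp(j^{1/\alpha})\le r^i_k\quad\text{for some integer }j\ge1.\tag{10}
$$

An edge receives weight $1/(2n)$ in both directions when either end calls, and weight zero otherwise. The remaining weight is put on the diagonal.

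**Theorem 5.1.** Let $0\le\beta<\alpha\le1$. In (*ii*) and (*iii*), let $m\ge2$ and fix an energy profile.

(*i*) Under Assumptions 2.2–2.4, rule (10) with the standard gain gives $\|\widetilde\Theta_k\|=O((\log r_k)^{-c})$ almost surely. Each sensor calls at most $(\log r_k)^\alpha$ times by time $k$.

(*ii*) If some sensor transmits at only $O((\log\rho_k)^\beta)$ of the first $k$ times, no linear first-order algorithm has $\mathcal E_k\to0$ for $N\ge N_0$.

(*iii*) For each sensor there are deterministic noise-free data satisfying Assumption 2.3, and initial estimates, with the following property. Choose the stochastic matrices and gains $0\le g^i_k\|\varphi^i_k\|^2\le1$ in Algorithm 1 in any way, including from the data. If that sensor transmits at only $O((\log\rho_k)^\beta)$ of the first $k$ times, no estimate converges to $\theta$.

**Proof.** (*i*) The weights are symmetric and satisfy Assumption 2.1. At a call for index $j$, Assumption 2.2 gives

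$$
\exp(j^{1/\alpha})\le r_k<\gamma\exp(j^{1/\alpha}).
$$

Every edge is thus used within a bounded number of stages of the stage $l_j$ whose energy range contains $\exp(j^{1/\alpha})$. The $l_j$ are distinct, with $\Delta_{l_j}\le C$ and $\kappa_{l_j}\le Cj$. Hence $\Sigma_L\ge c\log L-C$, and Theorem 3.2 applies. The count follows from (10).

(*ii*) Every complete epoch contains a transmission by that sensor. Therefore $\kappa(B_j)\ge cj^{\alpha/\beta}$, and $\Gamma_k$ is bounded. (We may increase $\beta$ to make it positive.) Apply Theorem 4.1.

(*iii*) Put $f_k=\kappa(\rho_k)^{-1/2}$. At colors $1$ and $2$, the chosen sensor uses direction $e_2-f_ke_1$, and the others use $e_2$. At color $s\ge3$, all use $e_s$. Assumption 2.3 follows from (F1), (F2) and monotonicity of $f_k$.

Start all errors at $e_1$. They remain in the quadrant $x_1,x_2\ge0$ of the plane. There the function

$$
\psi_f(x)=\min\{x_1+fx_2,\ (1+f^2)x_1\}
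$$

is concave and lies between $x_1$ and $(1+f^2)x_1$. Assign $\psi_{f_k}$ to the chosen sensor and $\psi_0$ to the others. Let $\Phi$ be the least of their values at the current errors.

At colors $1$ and $2$, Step 1 moves $x$ toward its projection onto the line through $(1,f)$, where $f=f_k$ or $0$. At the projection, $\psi_f$ equals $x_1+fx_2\ge\psi_f(x)$. By concavity, Step 1 cannot decrease $\Phi$.

Again by concavity, Step 2 cannot decrease $\Phi$ unless the chosen sensor transmits. In that case it divides $\Phi$ by at most $1+f_k^2$. Finally, for $f'\le f$,

$$
\psi_{f'}\ge\frac{1+f'^2}{1+f^2}\,\psi_f,
$$

as one checks separately for $x_2\ge f'x_1$ and $x_2<f'x_1$. These factors telescope to at least $1/2$. Every error therefore has first coordinate at least

$$
\frac14\exp\Big(-\sum_{\text{transmission times }t}\frac1{\kappa(\rho_t)}\Big).
$$

The sum is finite, as in (*ii*). ∎

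## VI. An Example

**Example 6.1.** Let $n\ge3$ sensors with unit regressors be joined by a tree. Fix $0\le\alpha\le1$ and $0<\beta\le1$. Communication occurs at the times $2^{l_j}$, where $l_j=\lceil j^{1/\beta}\rceil$. An active edge has weight $1/(2n)$ in both directions. There are of order $(\log k)^\beta$ exchanges by time $k$.

If all edges are active together, then $\Delta_l\asymp1+\min_j|l-l_j|$ for the standard gain. The series (7) behaves like $\sum_jj^{-\alpha/\beta}$.

Suppose instead that one edge is active at a time, in cyclic order. A connected window must contain $n-1\ge2$ consecutive activations. Thus $\Delta_l\asymp l^{1-\beta}$, and (7) behaves like $\sum_ll^{-\alpha-2+2\beta}$.

For this second schedule, we may also use a level gain with one full cycle in each stage. Then $\Delta_l$ is bounded, and (7) again behaves like $\sum_jj^{-\alpha/\beta}$. Corollary 3.1 gives the following thresholds.

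| Use of the edges | Gain | Consistent for all data exactly when |
|---|---|---|
| Together | Standard | $\beta\ge\alpha$ |
| In turn | Standard | $\beta\ge(1+\alpha)/2$ |
| In turn | Level | $\beta\ge\alpha$ |

At $\alpha=0$, the second row shows that the algorithm can fail even though the network is persistently excited and every edge is used infinitely often. A smaller gain repairs this failure. A related reduction of the step size is used to limit client drift in federated optimization [19].

## VII. Concluding Remarks

We have obtained an exact relation between excitation and communication for the diffusion SG algorithm, and the optimal worst-case rate for linear first-order algorithms on any directed schedule. The rates are sharp up to constants in the exponent, whose dependence on the network size has not been optimized. The sufficiency results retain the comparable-energy assumption of [1], and the optimal level gain uses advance knowledge of the schedule. The lower bounds do not cover algorithms that exchange information matrices, such as [4]. It remains open whether nonlinear algorithms storing only a few vectors can use fewer rounds.

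## Appendix A: Proof of Lemma 2.1

Replacing $a_q$ by $\min(1,a_q)$ preserves the hypothesis, so assume $a_q\le1$. If $h_l<\infty$, one of the intervals $(l-h_l,l]$ and $[l,l+h_l)$ carries mass at least $1/(2h_l)$. By reflection, it suffices to bound the sum over indices of the first kind.

Let $G(s)=s/(1+s)$, and define

$$
p_J=2,\qquad p_{l+1}=G(p_l)+a_{l+1}.
$$

Then $0<p_l\le2$. The iterates $G^t(s)=s/(1+ts)$ are increasing and 1-Lipschitz.

Take an index $l$ of the first kind, and write $h=h_l$. If $l-h+1\ge J$, induction using $G^t(s)+a\ge G^t(s+a)$ gives

$$
p_l\ge G^{h-1}\Big(\sum_{l-h<q\le l}a_q\Big)\ge\frac1{3h}.
$$

Otherwise $p_l\ge G^{l-J}(2)\ge1/h$.

Multiply the inequality

$$
z_{l+1}^2\le(1+p_l/2)z_l^2+(1+2/p_l)(z_{l+1}-z_l)^2
$$

by $G(p_l)$. This gives

$$
p_{l+1}z_{l+1}^2\le p_lz_l^2-\tfrac16p_l^2z_l^2+2(z_{l+1}-z_l)^2+a_{l+1}z_{l+1}^2.
$$

Sum over $J\le l<L$, use $p_L\ge p_L^2/6$, and insert the lower bounds on $p_l$. ∎

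## Appendix B: Proof of Lemma 3.3

We have $g^i_k\le1/r^i_k$ and $r_k\le\gamma r^i_k$. On almost every path, there is therefore an integer $K$ such that, for all $k$,

$$
E[\|\xi_k\|^2\mid\mathcal F_k]\le Kr_k^{-1/K}\sum_i\frac{\|\varphi^i_k\|^2}{(r^i_k)^{1+1/K}}.\tag{11}
$$

Fix a deterministic $K$. Replace $\xi_k$ by zero on the $\mathcal F_k$-measurable event where (11) fails, keeping $A_k$ and $W_k$ unchanged. It suffices to prove the lemma for each of these countably many modifications.

Comparison with an integral gives $\sum_k\|\varphi^i_k\|^2/(r^i_k)^{1+1/K}\le K$. The conditional variances in stage $l$ thus sum to at most

$$
Q_l=nK^2\,2^{-(l-1)/K}.
$$

By convexity, Assumption 2.1 and $E[\xi_k\mid\mathcal F_k]=0$, the process

$$
\sum_i\pi^i_k\|\zeta^{(l),i}_k\|^2+Q_l-\sum_{t<k,\ t\in T_l}E[\|\xi_t\|^2\mid\mathcal F_t]
$$

is a nonnegative supermartingale starting at $Q_l$. It dominates its first term, and the probability that it ever exceeds $\sqrt{Q_l}$ is at most $\sqrt{Q_l}$. The Borel–Cantelli lemma and $\pi^i_k\ge\delta$ complete the proof. ∎

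## Appendix C: Proof of Theorem 3.3

**Step 1: Slowly varying disagreement.** We construct numbers $F^i_l\in[0,C]$ such that

$$
|F^i_{l+1}-F^i_l|\le\frac C{\Delta_l},\qquad \max_{i,j}|F^i_l-F^j_l|+\frac1{\Delta_l}\ge c.\tag{12}
$$

With $U_l=\sum_{k\in T_l}\sum_{i,j}w_{ij}(k)|F^i_l-F^j_l|$, they will also satisfy

$$
U_l\le C,\qquad \sum_{l\le L}s_lU_l\le C+C\sum_{l\le L}\frac{s_l}{\Delta_l^2}\tag{13}
$$

for every nonincreasing sequence $s_l\in[0,1]$.

By Remark 2.2, the radii are all finite or all infinite. In the latter case, since there are finitely many cuts, some cut is never crossed. Take $F^i_l$ to be its indicator.

Otherwise, for each $q$ with $\Delta_q\ge2$, minimality in (2) gives a cut $S_q$ such that

$$
\sum_{|l-q|<\Delta_q-1}w_l(S_q)\le2/\Delta_q.
$$

By taking complements, arrange that $1\notin S_q$. Define

$$
\phi_q(l)=\frac{(\Delta_q/4-|l-q|)_+}{\Delta_q^2},\qquad F^i_l=\sum_{q:\,\Delta_q\ge2}\phi_q(l)\mathbf 1_{\{i\in S_q\}}.
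$$

If $\phi_q(l)>0$, then $\frac34\Delta_q\le\Delta_l\le\frac54\Delta_q$. At most $C\Delta_l$ terms therefore contribute at $l$. Each has height at most $C/\Delta_l$ and slope at most $C/\Delta_l^2$. This proves boundedness and the first part of (12).

If $\Delta_l\ge3$, every $q\in[l,l+\Delta_l/10]$ has $\Delta_q\ge2$ and $\phi_q(l)\ge1/(10\Delta_l)$. Thus $\sum_iF^i_l\ge1/100$, whereas $F^1_l=0$. This proves the second part of (12), which is immediate when $\Delta_l\le2$.

Next,

$$
U_l\le\sum_q\phi_q(l)w_l(S_q),\qquad \sum_l\phi_q(l)w_l(S_q)\le\Delta_q^{-2}.
$$

In particular, $U_l\le C$. Let $q^-$ be the first positive index in the support of $\phi_q$. Then

$$
\sum_{l\le L}s_lU_l\le2\sum_{q:\,q^-\le L}\frac{s_{q^-}}{\Delta_{q^-}^2}.
$$

The sequence $q-\Delta_q/4$ increases by at least $3/4$ at each step. Hence $q^-$ takes each value above $1$ at most twice, and the value $1$ finitely often. This proves (13).

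**Step 2: The regressors.** Write

$$
v(t)=e_1\cos t+e_2\sin t,\qquad v^\perp(t)=-e_1\sin t+e_2\cos t.
$$

For a small constant $\sigma>0$, put $\sigma_l=\sigma\kappa_{l-1}^{-1/2}$ and $f^i_l=\sigma_lF^i_l$.

All sensors have the same step strength $a_k=\operatorname{tr}A^i_k\le1$, and $\sum_{k\in T_l}a_k\le2$. By (F1), there is $l_0$ such that the times of color $1$ contribute at least $\mu/(4m)$ to this sum whenever $l\ge l_0$.

Before stage $l_0$, use direction $e_2$ at every sensor. In stage $l\ge l_0$, sensor $i$ uses

- $v^\perp(f^i_l)$ at color $1$;
- $v^\perp(f^i_l+\sigma_l/\Delta_l)$ at color $2$;
- $e_s$ at color $s\ge3$.

For large $k$, the times $t\le k$ with $\rho_t>\rho_k/2$ meet at most two stages. Their intersection with one of these, say stage $l$, carries energy at least $\rho_k/4$. By (12), two of the planar directions used there make an angle at least $c\sigma_l$. Facts (F1) and (F2) give

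$$
\lambda_{\min}(M_k)\ge c\rho_k\sigma_l^2\ge c\sigma^2\rho_k/\kappa(\rho_k).
$$

Since $M_k\le n\rho_kI$, Assumption 2.3 holds.

**Step 3: A slowly decaying solution.** Start from $x^i_1=e_1$. Take $\sigma$ so small that all the angles above lie in $[0,\pi/8]$. The cone

$$
\{s\,v(t):s\ge0,\ 0\le t\le\pi/8\}
$$

is preserved by averaging. It is also preserved by the local steps: colors $s\ge3$ do nothing, and the others map $x$ to $(1-a_k)x+a_k\langle x,v\rangle v$ for a unit vector $v$ in the cone.

During stage $l\ge l_0$, consider

$$
p=\sum_i\pi^i_k\langle x^i,v(f^i_l)\rangle,\qquad \eta=\max_i|\langle x^i,v^\perp(f^i_l)\rangle|.
$$

Let $p_l,\eta_l$ be their values at $\tau_l$, and put $P_l=\max_i\|x^i_{\tau_l}\|$. The cone condition gives $cP_l\le p_l\le P_l$. All later vectors have norm at most $P_l$.

We use the elementary inequalities

$$
|\langle x,v^\perp(f+t)\rangle|\le|\langle x,v^\perp(f)\rangle|+|t|\|x\|,
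$$

$$
|\langle x,v(f+t)-v(f)\rangle|\le|t|\,|\langle x,v^\perp(f)\rangle|+t^2\|x\|.
$$

The operations have the following effects.

- A step of color $1$ preserves $p$ and multiplies $\eta$ by $1-a_k$.
- With $t=\sigma_l/\Delta_l$, a step of color $2$ increases $\eta$ by at most $a_ktP_l$. It changes $p$ by at most $a_k(t\eta+t^2P_l)$.
- With $t_{ij}=|f^i_l-f^j_l|$, averaging increases $\eta$ by at most $P_l\sum_{i,j}w_{ij}t_{ij}$. By Assumption 2.1, it changes $p$ by $\sum_{i,j}\pi^i_{k+1}w_{ij}\langle\bar x^j,v(f^i_l)-v(f^j_l)\rangle$. This has absolute value at most $\sum_{i,j}w_{ij}(t_{ij}\eta+t_{ij}^2P_l)$.
- With $t=\max_i|f^i_{l+1}-f^i_l|$, passing to the next angles increases $\eta$ by at most $tP_l$. It changes $p$ by at most $t\eta+t^2P_l$.

Put $d_l=\sigma_l/\Delta_l+\sigma_lU_l+\sigma_l-\sigma_{l+1}$, so that $d_l\le C\sigma$. Summing these effects over a stage gives

$$
\eta_{l+1}\le e^{-\mu/(4m)}\eta_l+Cd_lp_l,
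$$

$$
|p_{l+1}-p_l|\le C\big(d_l\eta_l+(d_l^2+\sigma_l^2U_l)p_l\big),
$$

with $C$ independent of $\sigma$. Since $\eta_l\le Cp_l$, we have $|p_{l+1}/p_l-1|\le C\sigma$. For sufficiently small $\sigma$, all $p_l$ are positive, and $h_l=\eta_l/p_l$ satisfies $h_{l+1}\le\lambda h_l+Cd_l$ with $\lambda<1$. Hence $\sum_{l=l_0}^Lh_l^2\le C+C\sum_{l=l_0}^Ld_l^2$.

By (13) and $\sum_l(\sigma_l-\sigma_{l+1})^2\le\sigma^2$, it follows that

$$
-\log p_{L+1}\le C+C\sum_{l=l_0}^L(d_l^2+\sigma_l^2U_l)\le C+C\sum_{l\le L}\frac1{\kappa_{l-1}\Delta_l^2}\le C+C\Sigma_L.
$$

The last step uses $\Delta_{l-1}\le2\Delta_l$. For $k\in T_L$ we have $\max_i\|x^i_k\|\ge p_{L+1}$, which proves the theorem. ∎
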